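# A SHARP CONDITIONING THRESHOLD FOR JOINT DIAGONALIZATION IN FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

Finite mixtures with linearly independent components can be estimated from three repeated measurements by minimizing a joint-diagonalization criterion over the orthogonal matrices. The sampling theory describes the global minimizer, whereas the usual algorithms search locally. We find the largest condition number that rules out non-global local minima for every number of components $K$. It equals two. If the Gram matrix of the components has condition number at most $2+1/K$ on zero-sum vectors, relative to some positive diagonal matrix, then every local minimum of the population criterion is global. For each $\kappa>2$ and all sufficiently large $K$, we construct a mixture with condition number $\kappa$ whose criterion has exponentially many nondegenerate local minima that are not global. The threshold is also two for Hermitian matrices and unitary transformations.

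Keywords: condition number, finite mixture model, joint diagonalization, Klein quadric, spurious local minimum.

## INTRODUCTION

Repeated measurements turn the identification of a finite mixture into an eigenvector problem. Bonhomme, Jochmans, and Robin (2012), henceforth BJR, whiten two of three measurements and obtain one symmetric matrix for each value of the third. These matrices commute, and their common eigenvectors determine the components and the weights. BJR estimate the eigenvectors by minimizing the sum of squared off-diagonal entries. Their limit theory applies to the global minimizer of this nonconvex criterion, while their computation relies on the local rotations of Cardoso and Souloumiac (1993). We ask how far the theory can be extended to all local minimizers.

The numerical literature gives partial answers. Bunse-Gerstner, Byers, and Mehrmann (1993) proved fast convergence of Jacobi rotations near a solution, and Li, Usevich, and Comon (2018) proved convergence of suitable variants to stationary points. He and Kressner (2024) noted the absence of guarantees of global optimality and proposed a randomized method that avoids optimization. The closest result to ours is that of Jin (2026). It shows that the entrywise $\ell_4$ norm on the orthogonal group, studied by Zhai et al. (2020), has no non-global local maxima. In the mixture problem this is the case where the Gram matrix of the component distributions is a multiple of the identity. Because BJR leave the third measurement unwhitened, their criterion involves a general Gram matrix. Condition numbers are known to govern local minima in a different problem, low-rank synchronization; see Ling (2026).

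We measure the condition number of the Gram matrix on zero-sum vectors, relative to a positive diagonal matrix of one's choice. Let $\kappa_K$ be the supremum of the condition numbers that exclude non-global local minima for all $K$-component mixtures. We prove that
$$2+K^{-1}\le \kappa_K\le 2+17K^{-1/12},$$
the first inequality for $K\ge2$ and the second for $K\ge 2^{48}$. The change at two is abrupt. For every $\kappa>2$ there are arbitrarily large $K$ and equally weighted mixtures with condition number $\kappa$ for which a local minimizer assigns weight zero to all but $\sqrt K$ components. The examples are large: the smallest we certify has $K=2^{24}$ and $\kappa=18$. They show that no guarantee uniform in $K$ can go beyond two. They do not show that failure is common in small models.

The proofs borrow two ingredients. Testing curvature in a direction attached to one matrix entry, after discarding entries equal to $\pm1$, is the strategy of Jin (2026), who works at a largest entry. To reach the constant two we instead select a row by averaging and combine all the directions in that row. The example uses a partition of a six-dimensional affine space over a finite field, of the kind constructed from the Klein quadric by Bamberg et al. (2022); see also Gupta and Pavese (2024). Our coordinates come from an ovoid of Kantor (1982). We show that this partition mixes almost perfectly with its translates, and that this property produces a local minimum.

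Section I computes the curvature of the criterion. Section II proves the guarantee and Section III constructs the example. Section IV turns to sample criteria and to the complex case.

## I THE CRITERION

### 1.1 Setup

Consider $K\ge2$ probability mass functions $p_1,\dots,p_K$ on $\{1,\dots,S\}$, collected as the columns of $P_S$. Let $\Omega$ be the diagonal matrix of mixture weights. As in BJR, the weights are positive, $P_S$ has rank $K$, and three measurements are i.i.d. given the component.

The matrix of bivariate probabilities has a reduced spectral decomposition $P_S\Omega P_S'=Q\Lambda Q'$. Put $C\equiv\Lambda^{-1/2}Q'$ and $D\equiv Q\Lambda^{1/2}$. Let $P(s)$ hold the trivariate probabilities with third outcome $s$. Then
$$M(s)\equiv CP(s)C'=V\,\mathrm{diag}[p_1(s),\dots,p_K(s)]\,V',\qquad V\equiv CP_S\Omega^{1/2},$$
and $V$ is orthogonal. The population criterion at an orthogonal matrix $U$ is the sum over $s$ of the squared off-diagonal entries of $U'M(s)U$.

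Write $W\equiv V'U$, with columns $w_k$, and let $b_k\equiv w_k\circ w_k$, where $\circ$ is the entrywise product. Each $b_k$ is a probability vector. Let $G\equiv P_S'P_S$, $\langle x,y\rangle_G\equiv x'Gy$ and $\|x\|_G^2\equiv x'Gx$. The criterion equals
$$J(W)=\operatorname{tr}G-\sum_k\|b_k\|_G^2=\sum_{j,k}W_{jk}^2\,\|e_j-b_k\|_G^2, \tag{1.1}$$
where $e_j$ is the $j$th unit vector. The same formula holds for any commuting family of symmetric matrices, with $G$ the Gram matrix of the joint eigenvalue vectors. We therefore allow any positive semidefinite $G$.

Let $\iota$ denote a vector of ones, and call $x$ a *contrast* if $\iota'x=0$. By (1.1), $J$ depends on $G$ only through its restriction to contrasts. We say that $G$ is *$\kappa$-conditioned* if there is a positive diagonal matrix $\Delta$ such that
$$\|x\|_\Delta^2\le\|x\|_G^2\le\kappa\|x\|_\Delta^2\quad\text{for all contrasts }x. \tag{1.2}$$
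It suffices that $G$, or $G$ rescaled to have unit diagonal, has ordinary condition number at most $\kappa$. Under (1.2), the zeros of $J$ are exactly the signed permutation matrices. Any other local minimizer is called *spurious*.

### 1.2 Curvature

Let $Z$ be skew-symmetric, and put
$$z_k\equiv Zw_k,\qquad \Gamma_k\equiv\mathrm{diag}(Gb_k),\qquad H\equiv\sum_k\Gamma_kw_kw_k'.$$
Note that $Hw_k=\Gamma_kw_k$. Along the curve $e^{tZ}W$, the vector $b_k$ changes by
$$2t\,w_k\circ z_k+t^2(z_k\circ z_k+w_k\circ Z^2w_k)+O(t^3).$$
The derivative of $J$ at $t=0$ is $-4\operatorname{tr}(H'Z)$, so $W$ is stationary if and only if $H$ is symmetric. In that case
$$\sum_k w_k'\Gamma_kZ^2w_k=\operatorname{tr}(HZ^2)=-\sum_kz_k'Hz_k.$$
Hence $J(e^{tZ}W)=J(W)-2t^2\mathcal Q(Z)+O(t^3)$, where
$$\mathcal Q(Z)\equiv\sum_kz_k'(\Gamma_k-H)z_k+2\sum_k\|w_k\circ z_k\|_G^2. \tag{1.3}$$

A stationary point is *second-order stationary* if $\mathcal Q\le0$. Every local minimizer has this property. If $\mathcal Q$ is negative definite, the point is a *nondegenerate* local minimizer. At $W=I$ we have $H=\mathrm{diag}[G_{11},\dots,G_{KK}]$ and
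$$\mathcal Q(Z)=-\sum_{j<k}Z_{jk}^2\|e_j-e_k\|_G^2.$$
So the global minimizers are nondegenerate under (1.2).

## II CONDITION NUMBERS UP TO TWO

Throughout this section we impose the following condition.

**Assumption 2.1.** The matrix $G$ is $\kappa$-conditioned with $\kappa=2+1/K$.

Fix a stationary point $W$ that is not a signed permutation. We will find a $Z$ with $\mathcal Q(Z)>0$. For contrasts $x,y$ and $\lambda>0$, applying (1.2) to the identity $4\lambda\langle x,y\rangle_G=\|\lambda x+y\|_G^2-\|\lambda x-y\|_G^2$ gives
$$\langle x,y\rangle_G\ge\langle x,y\rangle_\Delta-\frac{\kappa-1}{4\lambda}\|\lambda x-y\|_\Delta^2. \tag{2.1}$$

### 2.1 Choice of directions

Let $\mathcal J$ and $\mathcal K$ index the rows and the columns of $W$ that contain no entry $\pm1$. These sets are nonempty, and the corresponding submatrix is orthogonal. Therefore
$$\sum_{j\in\mathcal J}\sum_kW_{jk}^2\|b_k\|_\Delta^2=\sum_{k\in\mathcal K}\|b_k\|_\Delta^2=\sum_{j\in\mathcal J}\Delta_{jj}\sum_kW_{jk}^4.$$
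Fix a row $j\in\mathcal J$ whose term on the left is no larger than its term on the right. Rescale $G$ and $\Delta$ by a common factor so that $\Delta_{jj}=1$. With $\beta_k\equiv W_{jk}^2$, we then have
$$\sum_k\beta_k\|b_k\|_\Delta^2\le r\equiv\sum_k\beta_k^2. \tag{2.2}$$
Define
$$c\equiv\sum_k\beta_kb_k,\qquad x_k\equiv e_j-b_k,\qquad \bar x\equiv\sum_k\beta_kx_k=e_j-c.$$
The $j$th entries of $b_k$ and $c$ are $\beta_k$ and $r$, respectively.

For each $k$, consider $Z=e_jw_k'-w_ke_j'$ and write $\mathcal Q_k\equiv\mathcal Q(Z)$. Here $z_l=1\{l=k\}e_j-W_{jl}w_k$. The symmetric matrix $\Gamma_k-H$ annihilates $w_k$. So the term $l=k$ in the first sum of (1.3) equals
$$e_j'(\Gamma_k-H)e_j=\langle e_j,b_k-c\rangle_G.$$
The other terms of that sum add up to
$$\sum_l\beta_l\langle b_k,b_l-b_k\rangle_G=\langle b_k,c-b_k\rangle_G.$$
Also $w_k\circ z_k=W_{jk}x_k$. Since $b_k-c=\bar x-x_k$, it follows that
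$$\mathcal Q_k=\langle x_k,\bar x\rangle_G-(1-2\beta_k)\|x_k\|_G^2+2\sum_{l\ne k}\beta_l\|w_k\circ w_l\|_G^2.$$
For $l\neq k$, the vector $w_k\circ w_l$ is a contrast whose $j$th entry has square $\beta_k\beta_l$. Thus
$$\mathcal Q_k\ge\langle x_k,\bar x\rangle_G-(1-2\beta_k)\|x_k\|_G^2+2\beta_k(r-\beta_k^2). \tag{2.3}$$

### 2.2 A row with a large entry

Suppose that $\beta\equiv\beta_k=\max_l\beta_l\ge1/3$. We have $\beta<1$ because $j\in\mathcal J$. Write $c=\beta b_k+(1-\beta)\gamma$, where $\gamma\equiv\sum_{l\ne k}\beta_lb_l/(1-\beta)$. Let a superscript $\circ$ indicate that the $j$th entry of a vector has been set to zero.

For $l\ne k$ we have $\beta_l\le\min(\beta,1-\beta)$, and so $\beta_l(1-\beta_l)\le\beta(1-\beta)$. By convexity and (2.2),
$$\beta\|b_k^\circ\|_\Delta^2+(1-\beta)\|\gamma^\circ\|_\Delta^2\le\sum_l\beta_l\|b_l^\circ\|_\Delta^2\le\sum_l\beta_l^2(1-\beta_l)\le\beta(1-\beta).$$
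Hence $\|b_k^\circ\|_\Delta^2+\|\gamma^\circ\|_\Delta^2\le1$. Both vectors are nonnegative and $b_k-c=(1-\beta)(b_k-\gamma)$. Therefore
$$\|b_k-c\|_\Delta^2\le\eta^2+(1-\beta)^2,\qquad \eta\equiv\beta-r\in[0,\beta(1-\beta)].$$

Put $y\equiv\bar x-(1-2\beta)x_k$, so that $\mathcal Q_k\ge\langle x_k,y\rangle_G$ and $2\beta x_k-y=c-b_k$. The $j$th entries of $x_k$ and $y$ are $1-\beta$ and $2\beta(1-\beta)+\eta$. Their other entries are nonpositive, because $y^\circ=-(3\beta-1)b_k^\circ-(1-\beta)\gamma^\circ$. Using (2.1) with $\lambda=2\beta$, and $\kappa-1\le3/2$, we obtain
$$\begin{aligned}\mathcal Q_k&\ge2\beta(1-\beta)^2+(1-\beta)\eta-\frac{3}{16\beta}\left[\eta^2+(1-\beta)^2\right]\\&\ge(1-\beta)^2\Big(2\beta-\frac3{16\beta}\Big)>0.\end{aligned}$$

### 2.3 A row with small entries

Now suppose that all $\beta_k<1/3$. Introduce the weights $\pi_k\equiv\beta_k/(1-2\beta_k)$. They satisfy $\pi_k\le3\beta_k$ and $\pi_k-\beta_k=2\beta_k\pi_k$. Summing (2.3) with these weights gives
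$$\sum_k\pi_k\mathcal Q_k\ge2\sum_k\beta_k\pi_k\left[\langle x_k,\bar x\rangle_G+r-\beta_k^2\right]-\sum_k\beta_k\|b_k-c\|_G^2. \tag{2.4}$$
By (1.2) and (2.2), the last sum is at most $\kappa(r-\|c\|_\Delta^2)$. In particular, $\|c\|_\Delta^2\le r$. By (2.1) with $\lambda=1$,
$$\langle x_k,\bar x\rangle_G\ge(1-\beta_k)(1-r)-\tfrac14(\kappa-1)\|b_k-c\|_\Delta^2.$$
Nonnegativity of the $b_k$ gives $\sum_k\beta_k^2\|b_k\|_\Delta^2\le\|c\|_\Delta^2$. As $r<1/3$,
$$\tfrac12\sum_k\beta_k\pi_k\|b_k-c\|_\Delta^2\le\tfrac32\sum_k\beta_k^2\left(\|b_k\|_\Delta^2+\|c\|_\Delta^2\right)\le2\|c\|_\Delta^2.$$
The terms to be subtracted in (2.4) therefore total at most
$$\kappa(r-\|c\|_\Delta^2)+2(\kappa-1)\|c\|_\Delta^2\le(2\kappa-2)r=2r+2r/K.$$
The remaining terms equal
$$2\sum_k\beta_k\pi_k(1-\beta_k-\beta_k^2+\beta_kr)>2\sum_k\beta_k\pi_k(1-2\beta_k)(1+\beta_k)=2r+2\sum_k\beta_k^3.$$
Since $\sum_k\beta_k^3\ge r^2\ge r/K$, the right side of (2.4) is positive. So some $\mathcal Q_k$ is positive.

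The two cases together prove our first result.

**Theorem 1.** *If $G$ is $(2+1/K)$-conditioned, every second-order stationary point of $J$ is a signed permutation matrix. In particular, $J$ has no spurious local minimizer.*

## III CONDITION NUMBERS ABOVE TWO

We now construct spurious local minimizers for any $\kappa>2$. Let $q\ge4$ be a power of two, and put
$$n\equiv q^3,\qquad\rho\equiv2q^{-1/2}+2q^{-1}.$$

### 3.1 An affine partition

Let $\mathbb F\subset\mathbb E$ be the fields with $q$ and $n$ elements. Write $\mathrm{Tr}$ and $\mathrm{Nm}$ for the trace and the norm from $\mathbb E$ to $\mathbb F$. For $x,y\in\mathbb E$ define
$$x^\#\equiv x^{q+q^2},\qquad x\times y\equiv x^qy^{q^2}+x^{q^2}y^q=(x+y)^\#+x^\#+y^\#.$$
The $\mathbb F$-trilinear form $\mathrm{Tr}(u(x\times y))$ is symmetric and vanishes when two arguments coincide. Expanding the norm in characteristic two gives
$$\mathrm{Nm}(x+y)=\mathrm{Nm}\,x+\mathrm{Nm}\,y+\mathrm{Tr}(x^\#y+xy^\#)=\mathrm{Tr}\big((x+y)(x^\#+y^\#)\big). \tag{3.1}$$
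For $h\ne0$, the map $u\mapsto h\times u$ has kernel $\mathbb Fh$. By a dimension count, its image is $\{e:\mathrm{Tr}(he)=0\}$.

In the additive group $\mathbb G\equiv\mathbb E^2$, define for each $x\in\mathbb E$
$$L_x\equiv\{(u,x\times u):u\in\mathbb E\},\qquad A_x\equiv L_x+(0,x^\#).$$
Let $\mathcal D\equiv\{(u,v):\mathrm{Tr}(uv)=0\}$. A coset of $L_x$ has the form $\{(u,x\times u+e):u\in\mathbb E\}$, and its points in $\mathcal D$ are those with $\mathrm{Tr}(ue)=0$. Thus
$$L_x\subset\mathcal D,\qquad|\mathcal D\cap(\tau+L_x)|=n/q\quad\text{for }\tau\notin L_x. \tag{3.2}$$

Take $\tau=(a,d)\in\mathbb G$ and $x\ne y$. The points of $(A_x+\tau)\cap A_y$ correspond to the solutions $u$ of
$$(x+y)\times u=x^\#+y^\#+x\times a+d.$$
By (3.1), there are $q$ solutions if
$$\mathrm{Nm}(x+y)+\mathrm{Tr}(a(x\times y))+\mathrm{Tr}(d(x+y))=0, \tag{3.3}$$
and none otherwise. For $\tau=0$ there are none. So the $n$ sets $A_x$, each of size $n$, partition $\mathbb G$. We call them *cells*.

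A second use of (3.1) rewrites (3.3) as
$$\mathrm{Nm}(x+y+a)+\mathrm{Nm}\,a+\phi(x)+\phi(y)=0,\qquad\phi(x)\equiv\mathrm{Tr}\big(ax^\#+(d+a^\#)x\big). \tag{3.4}$$
In coordinates over $\mathbb F$, the function $\phi$ is a polynomial of degree at most two in three variables. It is nonconstant when $\tau\ne0$. Indeed, if $a\ne0$ its polar form $\mathrm{Tr}(a(x\times y))$ is nonzero, and if $a=0$ it is a nonzero linear form. By the Schwartz–Zippel bound, each of its level sets then has at most $2q^2$ points.

### 3.2 Mixing of translates

For $\tau\ne0$, let $T_\tau$ be the symmetric stochastic matrix with entries $|(A_x+\tau)\cap A_y|/n$. Let $I_\tau\equiv\mathrm{diag}(1\{\tau\in L_x\})$. We claim that
$$\|T_\tau-I_\tau-\iota\iota'/n\|_{\rm op}\le\rho. \tag{3.5}$$

Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For a multiplicative character $\lambda$ of $\mathbb F$, let $\mathfrak g(\lambda)\equiv\sum_{s\ne0}\lambda(s)\psi(s)$. We use three classical facts; see Lidl and Niederreiter (1997, Chapter 5).

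- For the trivial character, $\mathfrak g(1)=-1$. Otherwise $\mathfrak g(\lambda)\mathfrak g(\bar\lambda)=q$.
- The Davenport–Hasse relation states that $\sum_{h\in\mathbb E\setminus\{0\}}\lambda(\mathrm{Nm}\,h)\psi(\mathrm{Tr}\,h)=\mathfrak g(\lambda)^3$.
- Weil's bound for Kloosterman sums states that $|\sum_{s\ne0}\psi(s+e/s)|\le2\sqrt q$ for $e\ne0$.

For $s\ne0$ we have $\psi(s)=(q-1)^{-1}\sum_\lambda\mathfrak g(\bar\lambda)\lambda(s)$. Hence, for nonzero $t\in\mathbb F$,
$$\begin{aligned}\sum_{h\in\mathbb E}\psi(t\,\mathrm{Nm}\,h+\mathrm{Tr}\,h)&=1+\frac1{q-1}\sum_\lambda\lambda(t)\mathfrak g(\bar\lambda)\mathfrak g(\lambda)^3\\&=\frac q{q-1}\sum_\lambda\lambda(t)\mathfrak g(\lambda)^2=q\sum_{s\ne0}\psi\Big(s+\frac1{ts}\Big).\end{aligned}$$
This is at most $2q^{3/2}$ in absolute value.

Consider the convolution matrix $N_t$ with entries $\psi(t\,\mathrm{Nm}(x+y+a))$. Its eigenvectors are the additive characters of $\mathbb E$. Its eigenvalues are, up to sign, $\sum_h\psi(t\,\mathrm{Nm}\,h+\mathrm{Tr}(mh))$ for $m\in\mathbb E$. Let $t\ne0$. On constant vectors the eigenvalue is $1-(q^2+q+1)$. For $m\ne0$, replacing $h$ by $h/m$ gives a sum of the type just bounded. Therefore
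$$\|N_t+(q^2+q)\iota\iota'/n\|_{\rm op}\le2q^{3/2}.$$

Let $R$ be the matrix whose $(x,y)$th entry is the indicator of (3.4). Its diagonal entries are one, and $T_\tau-I_\tau=(R-I)/q^2$. With $E_t\equiv\mathrm{diag}(\psi(t\phi(x)))$,
$$R=\frac{\iota\iota'}q+\frac1q\sum_{t\ne0}\psi(t\,\mathrm{Nm}\,a)\,E_tN_tE_t.$$
The rank-one parts of the $N_t$ are controlled jointly. For every real vector $f$, the bound on the level sets of $\phi$ gives
$$\sum_{t\in\mathbb F}(\iota'E_tf)^2=q\sum_{s\in\mathbb F}\Big(\sum_{x:\phi(x)=s}f_x\Big)^2\le2n\|f\|^2.$$
It follows that $\|R-\iota\iota'/q\|_{\rm op}\le2(q+1)+2(q-1)\sqrt q$. Adding one, dividing by $q^2$, and using $3\le2\sqrt q$ proves (3.5).

We need one consequence. Let $X_\tau$ denote translation by $\tau$ on $\mathbb R^{\mathbb G}$; it is a symmetric permutation matrix. For $\zeta\in\mathbb R^{\mathbb G}$, let $\bar\zeta$ be obtained by averaging $\zeta$ over each cell. By (3.5), $\bar\zeta'X_\tau\bar\zeta\ge-\rho\|\bar\zeta\|^2$. If $X_\tau\zeta=-\zeta$, then
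$$\|\bar\zeta\|^2=\tfrac12\zeta'(I-X_\tau)\bar\zeta\le\|\zeta\|\,\|\bar\zeta\|\sqrt{(1+\rho)/2}.$$
Thus
$$X_\tau\zeta=-\zeta\quad\Longrightarrow\quad\|\bar\zeta\|^2\le\tfrac12(1+\rho)\|\zeta\|^2. \tag{3.6}$$
This also holds for $\tau=0$, when $\zeta$ must vanish.

### 3.3 The local minimizer

Let $K=n^2=q^6$, and let $\theta_1,\dots,\theta_K$ be the characters of $\mathbb G$, which take the values $\pm1$. The matrix $F$ with entries $F_{j\tau}\equiv\theta_j(\tau)/n$ is orthogonal. Its columns $f_\tau$ satisfy $F'\mathrm{diag}(f_\tau)F=X_\tau/n$. Define
$$G_0\equiv\sum_{\tau\in\mathbb G}g(\tau)f_\tau f_\tau',\qquad g(\tau)\equiv\begin{cases}\kappa&\text{if }\tau\in\mathcal D,\\1&\text{otherwise.}\end{cases}$$
The eigenvalues of $G_0$ are $1$ and $\kappa$.

Index columns by pairs $k=(x,\chi)$, where $x\in\mathbb E$ and $\chi$ is a character of $L_x$. Let $v_k\in\mathbb R^{\mathbb G}$ vanish off $A_x$ and take the value $\chi(\ell)/\sqrt n$ at $(0,x^\#)+\ell$, for $\ell\in L_x$. These vectors form an orthonormal basis. Our candidate is the matrix $W_0$ with columns $w_k\equiv Fv_k$.

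We have $X_\ell v_k=\chi(\ell)v_k$ for $\ell\in L_x$. For $\tau\notin L_x$, the supports of $X_\tau v_k$ and $v_k$ are disjoint. Hence
$$f_\tau'b_k=\frac{v_k'X_\tau v_k}{n}=\begin{cases}\chi(\tau)/n&\text{if }\tau\in L_x,\\0&\text{otherwise.}\end{cases} \tag{3.7}$$
Because $L_x\subset\mathcal D$, this gives
$$F'\Gamma_kF=\frac\kappa n\Pi_k,\qquad\Pi_k\equiv\frac1n\sum_{\ell\in L_x}\chi(\ell)X_\ell.$$
The matrix $\Pi_k$ is an orthogonal projector of rank $n$ that fixes $v_k$. So $H=(\kappa/n)I$, and $W_0$ is stationary. By (3.7), each $b_k$ is uniform on $n$ indices. In particular, $W_0$ is not a signed permutation.

It remains to evaluate (1.3). Put $Y\equiv F'ZF$, and use the Frobenius norm for $Y$ and $Z$. The first sum in (1.3) is
$$\frac\kappa n\Big(\sum_k\|\Pi_kYv_k\|^2-\|Y\|^2\Big).$$
The terms of the second sum are
$$\|w_k\circ z_k\|_{G_0}^2=n^{-2}\sum_\tau g(\tau)(v_k'X_\tau Yv_k)^2.$$
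The square depends only on the coset $\tau+L_x$. It vanishes on $L_x$ itself, since $Y$ is skew-symmetric. By (3.2), the sum of $g$ over any other coset is $n\mu$, where $\mu\equiv1+(\kappa-1)/q$. Moreover, the vectors $X_\tau v_k$, one for each coset, form an orthonormal basis of the range of $\Pi_k$. Therefore
$$n\mathcal Q(Z)=(\kappa+2\mu)\sum_k\|\Pi_kYv_k\|^2-\kappa\|Y\|^2. \tag{3.8}$$

Let $\mathcal N$ be the space of matrices that map each $v_k$ into the range of $\Pi_k$. It has dimension $Kn$, and the sum in (3.8) is the squared norm of the projection of $Y$ on $\mathcal N$. The $Kn$ matrices $X_\tau\,\mathrm{diag}(1_{A_x})$ belong to $\mathcal N$ and have disjoint supports. They are therefore an orthogonal basis of $\mathcal N$.

Write $Y=\sum_\tau X_\tau\,\mathrm{diag}(\zeta_\tau)$, where $\zeta_\tau(\xi)\equiv Y_{\xi+\tau,\xi}$. Projection on $\mathcal N$ replaces each $\zeta_\tau$ by $\bar\zeta_\tau$. Skew-symmetry of $Y$ means that $X_\tau\zeta_\tau=-\zeta_\tau$. By (3.6),
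$$\sum_k\|\Pi_kYv_k\|^2=\sum_\tau\|\bar\zeta_\tau\|^2\le\tfrac12(1+\rho)\|Y\|^2.$$
Substituting in (3.8), we find that $\mathcal Q$ is negative definite whenever
$$\kappa(1-\rho)>2(1+\rho)\Big(1+\frac{\kappa-1}q\Big). \tag{3.9}$$
For each $\kappa>2$, this holds for all large $q$. It holds for $q=16$ and $\kappa=18$. It also holds for $q\ge256$ and $\kappa=2+12/\sqrt q$, because the left side then exceeds $2+6/\sqrt q$ and the right side is below $2+5/\sqrt q$.

### 3.4 Mixtures of every large order

Assume (3.9), let $K\ge q^6$, and put $m\equiv\lfloor K/q^6\rfloor$. Take $G$ block diagonal, with $m$ copies of $G_0$ and an identity block for the remaining indices. Take $W$ block diagonal, with each of the first $m$ blocks equal to $W_0$ or $I$, and the last equal to $I$. Then $H$ is block diagonal, symmetric and positive definite.

Split $Z$ into its block-diagonal part $Z^d$ and the remainder $Z^o$. The vector $Z^ow_k$ vanishes on the block of $k$, while $w_k$ and $\Gamma_k$ vanish off that block. Hence
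$$\mathcal Q(Z)=\mathcal Q(Z^d)-\sum_k(Z^ow_k)'H(Z^ow_k),$$
which is negative for $Z\ne0$. All $2^m$ choices of $W$ are nondegenerate local minimizers, and only one is global.

Finally, any positive semidefinite $G$ that is positive definite on contrasts arises from a mixture. Factor $G=B'B$ with $B$ square, and let $\alpha_i\equiv\max_j|B_{ij}|$. On the $2K$ outcomes $(i,\pm)$ define
$$p_j(i,\pm)\equiv\frac{\alpha_i\pm B_{ij}}{2\sum_l\alpha_l}. \tag{3.10}$$
On contrasts, $\|P_Sx\|^2$ is a fixed positive multiple of $x'Gx$. So the mixture has the same criterion as $G$, up to scale. If $P_Sx=0$, then $x$ is a contrast, and hence $x=0$. The rank condition of BJR is therefore satisfied.

Recall that $\kappa_K$ is the supremum of those $\kappa$ for which no $K$-component mixture with a $\kappa$-conditioned Gram matrix has a spurious local minimizer. For $K\ge2^{48}$, the largest power of two $q$ with $q^6\le K$ satisfies $q\ge256$ and $12/\sqrt q<17K^{-1/12}$. Together with Theorem 1, we have proved our main result.

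**Theorem 2.** *Let $\kappa>2$, and let $q\ge4$ be a power of two satisfying (3.9), as all sufficiently large powers of two do. For every $K\ge q^6$ there are $K$ linearly independent probability mass functions whose Gram matrix has condition number $\kappa$ on contrasts, with the following property. For any positive mixture weights, $J$ has at least $2^{\lfloor K/q^6\rfloor}-1$ nondegenerate spurious local minimizers, no two of which differ only by the order and signs of their columns. Moreover,*
$$2+K^{-1}\le\kappa_K\le2+17K^{-1/12}\quad\text{for }K\ge2^{48},\qquad \inf_K\kappa_K=\lim_{K\to\infty}\kappa_K=2.$$

## IV IMPLICATIONS

### 4.1 Estimation

Fix a mixture and let the sample size grow. Let $\hat J$ be the criterion built from consistent symmetric estimates of the bivariate and trivariate probabilities. The estimated whitening matrix converges in probability to $C$ after an orthogonal change of basis, which does not affect the estimates of the mixture. In that basis, $\hat J$ and its first two derivatives converge uniformly in probability to those of $J$.

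Suppose that Assumption 2.1 holds. Place small disjoint geodesic balls of equal radius around the signed permutations. By Theorem 1 and compactness, with probability tending to one $\hat J$ has no second-order stationary point outside these balls. By nondegeneracy, with probability tending to one it has at most one stationary point in each ball. Permutations and sign changes of the columns preserve $\hat J$ and act transitively on the balls, and one ball contains a global minimizer. So all second-order stationary points of $\hat J$ are global minimizers.

Now take the example with $K=q^6$, equal weights, and $B=\mathrm{diag}(\sqrt g)F'$ in (3.10). Its components are
$$p_j(\tau,\pm)=\tfrac12\nu(\tau)\big(1\pm\theta_j(\tau)\big),$$
where $\nu$ is the probability mass function proportional to $\sqrt g$. Because $W_0$ is a strict local minimizer, $\hat J$ has local minimizers that converge to it in probability.

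BJR estimate the weights by the squared entries of the sample version of $\iota'DU$. At $U=VW_0$, the $k$th entry is $\iota'w_k/\sqrt K=v_k(0)$. Its square is $1/n$ for the $n$ indices $k=(0,\chi)$, and zero for all others.

BJR also propose to estimate the components by the diagonal entries of the rotated matrices. The limits of these estimates are the vectors $P_Sb_k$. By (3.7), $P_Sb_k$ puts mass $\nu(\tau)/2$ on both $(\tau,+)$ and $(\tau,-)$ whenever $\tau\notin L_x$. Its total-variation distance from every $p_j$ is therefore at least $(1-\nu(L_x))/2$. Since $\nu(L_x)\le\sqrt{\kappa/K}$, we obtain the following.

**Corollary 1.** *(i) Under Assumption 2.1, with probability tending to one every second-order stationary point of the sample criterion coincides with the BJR estimator of $V$, up to the order and signs of its columns.*

*(ii) Let $\kappa>2$ and $q$ be as in Theorem 2, and let $K=q^6$. For the equally weighted mixture above, there is a sequence of sample local minimizers along which $\sqrt K$ estimated weights converge to $1/\sqrt K$ and the others converge to zero. Along the same sequence, each diagonal estimate of a component converges to a distribution at total-variation distance at least $(1-\sqrt{\kappa/K})/2$ from every true component.*

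Assumption 2.1 allows substantial overlap. By Gershgorin's theorem, it holds if the cosines of the angles between each $p_j$ and the other components sum to at most $1/3$.

With continuous outcomes, $G$ is the Gram matrix of the truncated coefficient vectors, and it tends to the $L^2$ Gram matrix of the densities. Consider the homoskedastic three-component design of BJR, in which the density $\frac34(1-u^2)_+$ is centered at $-1$, $0$ and $1$. Neighboring densities have cosine $11/32$, and the outer two are orthogonal. The condition number on contrasts is $24/13$. With an orthonormal basis, Theorem 1 thus covers the population criterion once enough terms are kept.

The assumption can also be enforced by changing the criterion. Whitening the third measurement, as in the tensor method of Anandkumar et al. (2014), replaces the $M(s)$ by the $K$ matrices $\sum_sC_{is}M(s)$. The Gram matrix becomes $(CP_S)'(CP_S)=\Omega^{-1}$, which satisfies (1.2) with $\kappa=1$.

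### 4.2 Hermitian matrices

Joint diagonalization is often applied to commuting Hermitian matrices, with $W$ unitary. Formulas (1.1) and (1.3) remain valid with squared moduli in place of squared entries, conjugate transposes in place of transposes, and $\mathrm{Re}(\bar w_k\circ z_k)$ in place of $w_k\circ z_k$. Here the bar denotes complex conjugation.

In Section II, multiply the columns of $W$ by phases so that the selected row is real. For $l\neq k$, the vector $\mathrm{Re}(\bar w_l\circ w_k)$ is then a contrast whose $j$th entry has square $\beta_k\beta_l$. So (2.3) holds, and the rest of the proof is unchanged.

In Section 3.3, assume (3.9) and write $Z=Z_0+iZ_1$, with $Z_0$ real skew-symmetric and $Z_1$ real symmetric. With $Y_1\equiv F'Z_1F$,
$$\mathcal Q(Z)=\mathcal Q(Z_0)-\frac\kappa n\sum_k\|(I-\Pi_k)Y_1v_k\|^2\le0.$$
Equality requires $Z_0=0$ and $Y_1=\sum_\tau X_\tau\,\mathrm{diag}(\zeta_\tau)$, where each $\zeta_\tau$ is constant on cells and invariant under $X_\tau$.

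For $\tau\neq0$, the vector of cell values of $\zeta_\tau$ is then fixed by $T_\tau$. This matrix is the identity on the cells with $\tau\in L_x$, and it restricts to a stochastic matrix on the other cells. By (3.5) and $\rho<1$, the eigenvalue one of that restriction is simple. So $\zeta_\tau$ takes a single value on those other cells.

It follows that $Y_1$ is a linear combination of the matrices $X_\tau$ and the matrices $X_\ell\,\mathrm{diag}(1_{A_x})$ with $\ell\in L_x$. These generate changes in the phases of the rows and of the columns of $W_0$, respectively, which leave $J$ unchanged. Thus $\mathcal Q$ is negative definite transversally to the compact orbit of $W_0$ under phase changes, and $W_0$ remains a local minimizer.

**Corollary 2.** *Over the unitary group, every local minimizer of $J$ is global if $G$ is $(2+1/K)$-conditioned. For every $\kappa>2$ there are a $K$ and a $K\times K$ matrix $G$ with condition number $\kappa$ for which this conclusion fails.*

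## CONCLUDING REMARKS

The discrete-outcome theory of BJR extends from the global minimizer to all local minimizers whenever the condition number is at most two. No larger constant has this property for every number of components. The obstruction belongs to the criterion: the mixtures of Section III are identified, and the global minimizer estimates them consistently.

Some questions remain open. First, our bounds place $\kappa_K-2$ between the orders $K^{-1}$ and $K^{-1/12}$, and we do not know the exact rate. Second, we have not determined the smallest $K$ for which a spurious local minimizer exists. Third, our results describe the criterion and not the path of a given algorithm. Below the threshold, a method must still be able to leave saddle points. Above it, we have not measured the basins of attraction of the minimizers that we construct.
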